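\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\one}{\mathbf{1}}

\title{Freezing: Accurate meta-inference for\\ Markov chain Monte Carlo in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of Markov chain Monte Carlo (MCMC) need to know how far the output of their chain is from the posterior.
The auxiliary inference divergence estimator (AIDE) measures this for samplers that have an accurate meta-inference algorithm, and its authors left open the problem of finding one for MCMC without annealing.
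This paper gives such an algorithm.
It freezes the symbols of the output one at a time while a population of chains keeps updating the rest.
The result is a two-sided confidence interval for the total variation distance between the full output distribution and a gold standard.
Given a crude bound on the initial distribution, the interval is valid for every reversible chain.
It has width $\varepsilon$ at polynomial cost when the partly frozen chains have polynomially many modes and the burn-in exceeds a polynomial threshold, even if the chain needs exponential time to mix.
Under the same conditions, and provided no mode is nearly missed, the cost of making AIDE nearly unbiased falls from exponential to polynomial.
\end{abstract}

\section{Introduction}
MCMC is a standard tool in statistics, machine learning and physics, but the error of a finite run is seldom known.
Popular diagnostics monitor a few projections of the output \cite{gelman}.
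Coupling methods bound the error of the whole distribution, but they need a coupling that meets, and they give no lower bound \cite{biswas,corenflos}.
In the worst case, diagnosing convergence is computationally hard \cite{bbm}.

Cusumano-Towner and Mansinghka \cite{aide} reduced the measurement of accuracy to \emph{meta-inference}, which reconstructs the internal random choices of a sampler from its output.
Their estimator, AIDE, works well for sequential Monte Carlo and variational inference.
For MCMC their meta-inference algorithm runs the chain backwards, and it must be repeated exponentially many times even when the chain mixes in one step.
They asked for a better one.

This paper gives a meta-inference algorithm for MCMC with polynomial cost, and a convergence diagnostic built on it.
The key idea is to reveal the output gradually.
After the burn-in, we freeze the first symbol of the state, keep running the chain on the others, freeze the second symbol, and so on.
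We prove two facts about this procedure.
First, a particle filter is an accurate meta-inference algorithm for it.
With $R$ particles, $n$ binary symbols, and at most $\kappa$ modes for each partly frozen chain, the error is $O(n\kappa/R)$ nats, whatever weights the burn-in gave to the modes.
Second, after a long burn-in, freezing hardly changes the output distribution of \emph{any} reversible chain, mixed or not.

These facts yield a confidence interval for the error of the ordinary chain (Theorem~\ref{thm:interval}).
Its validity does not depend on any mixing assumption.
Assumptions affect only its width, which the user can see.
We also bound the bias of AIDE (Theorem~\ref{thm:aide}), and show that a chain which reaches every mode can supply its own gold standard (Theorem~\ref{thm:gold}).
Note that the results are theoretical: the polynomials are large, and we report no experiments.

\section{Background}
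Consider a model $p(z,y)$ with posterior $\pi$ on a measurable space $\mathcal Z$.
An MCMC algorithm draws a state from $\mu$ and applies a kernel $K$ for $T\ge1$ steps.
It reports the final state $z$ as a string $x=s(z)\in\{1,\dots,a\}^n$, where $a\ge2$.
On a finite space $s$ can be one-to-one, and on $\mathbb R^d$ it lists the digits of the coordinates to any desired precision.
Let $q_T$ be the distribution of the output, and let $\pi_s$ be the distribution of $s(z)$ under $\pi$.
Inner products and unmarked norms are those of $L^2(\pi)$.

We assume that $K$ is reversible for $\pi$ and \emph{positive}, meaning $\langle f,Kf\rangle\ge0$ for all $f$.
Random-scan Gibbs samplers and lazy kernels are positive, and every reversible kernel becomes positive if two steps are counted as one.
The Dirichlet form is
\[
\Dir_K(f,g)=\langle f,(I-K)g\rangle=\tfrac12\iint (f(z)-f(z'))(g(z)-g(z'))\,\pi(dz)K(z,dz'),
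\]
and $\Dir_K(f)=\Dir_K(f,f)$.
We also assume a known number $\Lambda\ge4$ with $\mu\le e^{\Lambda}\pi$.
If $\mu$ is the prior, any bound on the range of the log likelihood will do.
If $\mu$ is a point mass at $z_0$ in a finite space, any bound on $\log(1/\pi(z_0))$ will do.
Our costs are polynomial in $\Lambda$, so the chain may start exponentially far from the posterior.

Following \cite{aide}, a \emph{generative inference model} for an output distribution $q$ is a joint distribution $q(du,x)$ on traces and outputs, with marginal $q$, that we can simulate.
A \emph{meta-inference algorithm} is a sampler $r(du;x)$ and a computable function $\xi$ such that $q(du,x)=\xi(u,x)\,r(du;x)$.
We write $\E_r$ for expectation over $u\sim r(\cdot\,;x)$, so that $\E_r\,\xi=q(x)$.
The error of meta-inference is
\begin{equation}\label{eq:J}
J:=\E_{x\sim q}\,\kl{q(du\mid x)}{r(du;x)}=\sum_x\E_r\Big[\xi\log\frac{\xi}{q(x)}\Big].
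\end{equation}

When $s$ is one-to-one we identify $z$ with $s(z)$.
With an exact gold standard and one run of each kind, AIDE draws $(u,X)\sim q$, $X'\sim\pi$ and $u'\sim r(\cdot\,;X')$, and returns
\[
\hat D=\log\frac{\xi(u,X)}{p(X,y)}-\log\frac{\xi(u',X')}{p(X',y)}.
\]
Writing $D(q,\pi)=\kl q\pi+\kl\pi q$, we have
\begin{equation}\label{eq:bias}
\E\hat D=D(q,\pi)+J+\sum_x\pi(x)\,\E_r\log\frac{q(x)}{\xi}.
\end{equation}
The meta-inference algorithm of \cite{aide} runs the chain backwards from $x$ to some $z_0$, and has $\xi_{\rm rev}=p(x,y)\mu(z_0)/p(z_0,y)$.
It gives $\E\hat D=D(\mu,\pi)$ for every $T$.
Averaging $M$ values of $\xi_{\rm rev}$ still leaves $\E\hat D\ge\kl\mu\pi-\log M$, because the forward trace is one of the $M$ terms.

\section{Measuring the accuracy of MCMC by freezing}
This section defines freezing and its meta-inference algorithm, gives examples, and then derives the diagnostic.

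\subsection{Freezing kernels and their meta-inference algorithm}
A \emph{cell of level $k$} is a set of the form $\{z: s_{1:k}(z)=x_{1:k}\}$.

\begin{definition}[Freezing kernels]
Positive $\pi$-reversible kernels $K_1,\dots,K_{n-1}$ are \emph{freezing kernels for $K$ with constant $A$} if $K_k$ never leaves the level-$k$ cell in which it starts, and $\Dir_{K_k}(f)\le A\,\Dir_K(f)$ for all $f$.
The \emph{frozen chain} started from $\nu$ draws $Z_1\sim\nu$ and $Z_{k+1}\sim K_k^\tau(Z_k,\cdot)$, and outputs $s(Z_n)$.
Here $\tau$ is the number of steps per symbol.
\end{definition}

Every step of the frozen chain satisfies detailed balance for the posterior, so no annealing is involved.
Started from $\pi$, its output distribution is exactly $\pi_s$.
The cost of meta-inference depends on the following property.

\begin{definition}[Number of modes]\label{def:modes}
Let $\kappa\ge1$ and $0<\gamma\le1$.
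The freezing kernels have \emph{at most $\kappa$ modes at rate $\gamma$} if, on each cell $C$ of each level $1\le k<n$, either $s$ is constant or there are $\kappa$ functions in $L^2(\pi)$ such that $\Dir_{K_k}(f)\ge\gamma\|f\|^2$ for every $f$ supported on $C$ and orthogonal to them.
\end{definition}

In other words, $K_k$ has at most $\kappa$ eigenvalues above $1-\gamma$ on each cell.
The case $\kappa=1$ is an ordinary spectral gap.
For $\kappa>1$ the chain may never cross between its modes.

Algorithm~\ref{alg:freeze} can be run in two ways.
In \emph{generate} mode it produces an output $x$, and its trace $u$ consists of the particle populations.
In \emph{evaluate} mode it is given $x$, and serves as the meta-inference sampler.
It does not need to locate or label the modes of the posterior.

\begin{algorithm}[h]
\caption{\textsc{Freeze}$(\nu)$ (generate mode) and \textsc{Freeze}$(\nu,x)$ (evaluate mode)}\label{alg:freeze}
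\begin{algorithmic}
\State Draw $z_1^1,\dots,z_1^R$ independently from $\nu$, and set $\xi\gets1$
\For{$k\gets1\ldots n$}
  \State $w_k(b)\gets\frac1R\#\{i:s_k(z_k^i)=b\}$ for each symbol $b$
  \State In generate mode, draw $x_k\sim w_k$
  \State $\xi\gets\xi\,w_k(x_k)$; if $\xi=0$, stop and return $\xi$
  \For{$i\gets1\ldots R$, independently, if $k<n$}
    \State Choose $j$ uniformly from $\{j:s_k(z_k^j)=x_k\}$ and draw $z_{k+1}^i\sim K_k^\tau(z_k^j,\cdot)$
  \EndFor
\EndFor
\State \Return $\xi$, and in generate mode also $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
For all $\nu$, $R$ and $\tau$, Algorithm~\ref{alg:freeze} is a generative inference model and a meta-inference algorithm for the output distribution $q$ of the frozen chain started from $\nu$.
If $\nu\le e^\Lambda\pi$, the freezing kernels have at most $\kappa$ modes at rate $\gamma$, and
\begin{equation}\label{eq:tau}
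\tau\ge\gamma^{-1}\big(\Lambda+2n\log a+2\log(2R)\big),
\end{equation}
then
\[
J\le\frac{3na\kappa}{R}.
\]
If at each level Definition~\ref{def:modes} fails on cells of total $q$-probability at most $\eta\le1$, the bound increases by at most $n\eta\log(ea^n/\eta)$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.
Briefly, after $\tau$ steps a particle remembers only its position in a space of dimension $\kappa$.
The noise in a population of $R$ particles therefore carries $O(a\kappa/R)$ nats about the output, and these amounts add over the $n$ symbols.

The next theorem transfers conclusions from the frozen chain to the ordinary one.

\begin{theorem}\label{thm:harmless}
Let $q$ be the output distribution of the frozen chain started from $\mu K^T$.
For any freezing kernels with constant $A$,
\[
\TV(q_T,q)\le\Delta:=\sqrt{An\tau\Lambda^3/T}.
\]
If the burn-in length is instead geometric on $\{0,1,\dots\}$ with mean $T$, then $\Lambda^3$ can be replaced by $2\,\kl\mu\pi$.
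\end{theorem}

Note that neither $\kappa$ nor $\gamma$ appears.
The reason is that after a long burn-in the density of the chain relative to $\pi$ varies little across typical moves of $K$, and the freezing kernels are dominated by those moves.

\subsection{Examples}\label{sec:examples}
Appendix~\ref{app:examples} proves the claims made about the last two examples.

\paragraph{Any reversible kernel.}
Let $K_k$ take a step of $K$ and undo it if it leaves the cell.
This deletes a symmetric set of transitions, so $K_k$ is reversible and $\Dir_{K_k}(f)\le\Dir_K(f)\le\|f\|^2$.
Hence $K_k$ is positive and $A=1$.
Only the ability to simulate $K$ is needed.

\paragraph{Gibbs sampling.}
Let $K$ be the random-scan Gibbs sampler on $\{1,\dots,a\}^n$ and let $s(z)=z$.
The kernel $K_k$ just described ignores updates of the first $k$ variables.
Suppose $\pi$ is a mixture of $\kappa$ distributions, with arbitrary weights, each of which satisfies
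\begin{equation}\label{eq:poincare}
\mathrm{Var}(f)\le c\sum_{i>k}\E\,\mathrm{Var}(f\mid z_{-i})
\end{equation}
conditionally on any value of $z_{1:k}$, for some $c\ge1$.
Then there are at most $\kappa$ modes at rate $1/(cn)$.
Product distributions have $c=1$.
Ising models proportional to $\exp(\frac12z^\top Hz+b^\top z)$ with $0\preceq H\preceq(1-1/c)I$ satisfy \eqref{eq:poincare} for every $b$ \cite{ekz}.
Mixtures of just two product distributions can already have exponential mixing time.

\paragraph{Metropolis--Hastings on $\mathbb R^d$.}
Let the accepted moves of $K$ have density $\mathsf k(z,w)$, and put $F(z,w)=\pi(z)\mathsf k(z,w)$.
Fix a cube of side $L$ and a length $\ell\le L$.
The first bit of $s(z)$ records whether $z$ is in the cube.
The other bits are binary digits of the coordinates if it is, and zeros if it is not.
Outside the cube $K_k$ does nothing.
Inside, with probability $\frac12$, it does the following, and otherwise it stays put.
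It forms $z'$ by adding a uniform element of $[-\ell,\ell]^d$ to $z$ and reflecting in the walls of the cell.
It then tries one step of $K$ from $z$.
If that step accepts a move to $w$, the kernel jumps to $z'$ with probability $\min\{1,F(z',w)/F(z,w)\}$.
In all other cases it stays at $z$.
These are freezing kernels with $A=2$ for every posterior.

Suppose further that on the cube $\pi$ is a sum of $\kappa$ positive log-concave functions.
Suppose that whenever two points of the cube have $\|z-z'\|_\infty\le\ell$, each function changes by a factor of at most $2$ between them, and $\int\min\{\mathsf k(z,w),\mathsf k(z',w)\}\,dw\ge\omega$.
The latter is the overlap condition familiar from conductance proofs.
Then there are at most $\kappa$ modes at rate $\omega\ell^2/(32dL)^2$, regardless of the number of digits.

\subsection{The freezing diagnostic}
Algorithm~\ref{alg:interval} compares the chain with a gold standard, which for now is an exact posterior sampler.
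A draw from $\nu=\mu K^T$ is one ordinary MCMC run.

\begin{algorithm}[h]
\caption{The freezing diagnostic}\label{alg:interval}
\begin{algorithmic}
\Require Samplers for $\nu=\mu K^T$ and $\nu'=\pi$; parameters $R,\tau,N,\delta$
\For{$j\gets1\ldots N$}
  \State $(X,\xi_0)\gets\textsc{Freeze}(\nu)$, \quad $(X',\xi_0')\gets\textsc{Freeze}(\nu')$
  \State $\xi_1\gets\textsc{Freeze}(\nu,X)$, \quad $\xi_1'\gets\textsc{Freeze}(\nu',X)$
  \State $\xi_2\gets\textsc{Freeze}(\nu,X')$, \quad $\xi_2'\gets\textsc{Freeze}(\nu',X')$
  \State $U_j\gets(1-\xi_1'/\xi_0)_+$, \quad $V_j\gets\one\{\xi_1>\xi_1'\}-\one\{\xi_2>\xi_2'\}$
\EndFor
\State $t\gets\sqrt{2\log(4/\delta)/N}$
\State \Return $\big[\frac1N\sum_jV_j-t-\Delta,\ \ \frac1N\sum_jU_j+t+\Delta\big]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:interval}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
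\item[(i)] The interval returned by Algorithm~\ref{alg:interval} contains $\TV(q_T,\pi_s)$.
This requires nothing of the posterior, the mixing of the kernels, $R$ or $\tau$.
\item[(ii)] If the freezing kernels have at most $\kappa$ modes at rate $\gamma$ and $\tau$ satisfies \eqref{eq:tau}, its width is at most $5\sqrt{na\kappa/R}+4t+2\Delta$.
\end{enumerate}
\end{theorem}

In particular, take $R=\lceil225\,na\kappa/\varepsilon^2\rceil$ and $N=\lceil288\log(4/\delta)/\varepsilon^2\rceil$.
For every burn-in $T\ge36An\tau\Lambda^3/\varepsilon^2$ the width in (ii) is at most $\varepsilon$.
The cost is
\[
O\big(na\kappa\,\varepsilon^{-4}\log(4/\delta)\big)
\]
runs of the chain and of the gold standard, each followed by at most $n\tau$ freezing steps.
If the gold standard is only within $\varepsilon_0$ of $\pi$ in total variation, so is its frozen output, and it suffices to widen the interval by $\varepsilon_0$ on each side.

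We now return to AIDE.
Algorithm~\ref{alg:freeze} can return $\xi=0$, so we combine it with reversal of the whole chain, including the freezing steps, and use
\[
\xi_{\rm mix}=(1-1/R)\,\xi+\xi_{\rm rev}/R.
\]
The meta-inference sampler runs both samplers independently.
With probability $1-1/R$, the generative inference model runs generate mode and then the reversed chain from its output.
Otherwise it runs one chain forward and then evaluate mode on its output.
For $W\ge1$, let
\[
\zeta_W=\pi\{x:q_T(x)<\pi(x)/W\}
\]
be the posterior mass that the chain underweights by more than a factor of $W$.

\begin{theorem}\label{thm:aide}
Let $s$ be one-to-one, let $e^{-\Lambda}\pi\le\mu\le e^\Lambda\pi$, and assume the conditions of Theorem~\ref{thm:interval}(ii).
For every $W\ge1$, AIDE with $\xi_{\rm mix}$ satisfies
\[
\big|\E\hat D-D(q_T,\pi)\big|\le(2\Lambda+\log R+2)\Big[W\Big(\frac{3na\kappa+2\Lambda}{R}+\Delta\Big)+\zeta_W\Big].
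\]
\end{theorem}

For a chain that has converged, $\zeta_2\le2\,\TV(q_T,\pi)$ is small.
For a chain that has not, $\zeta_W$ is the price of modes that it almost never visits.
Theorem~\ref{thm:interval} has no such term.
When $\zeta_W$ is small, the gold standard can be built from the chain itself.

\begin{theorem}\label{thm:gold}
Let $s$ be one-to-one and assume the conditions of Theorem~\ref{thm:interval}(ii).
Run \textsc{Freeze}$(\mu K^T)$ independently $P$ times, and select one output with probability proportional to $p(x,y)/\xi$.
For every $W\ge1$, the total variation distance from the result to $\pi$ is at most
\[
2\zeta_W+2W\big(\Delta+\sqrt{3na\kappa/(2R)}+1/P\big).
\]
\end{theorem}

\section{Related Work}
Earlier meta-inference algorithms for MCMC either reverse the chain \cite{aide,grosse}, which is accurate under slow annealing, or learn reverse kernels \cite{salimans}, possibly combined with sequential Monte Carlo \cite{ravi}.
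We know of no polynomial bound on their error for an unannealed chain under conditions like Definition~\ref{def:modes}.

The leading general diagnostics for divergences use couplings.
Biswas et al.\ \cite{biswas} bound total variation in expectation, and Corenflos and Dau \cite{corenflos} bound $f$-divergences as the number of chains grows.
These methods are practical and need no gold standard.
Theorem~\ref{thm:interval} differs in three ways: it is two-sided with finite-sample coverage, it needs no coupling, and it is accurate for chains that do not mix.
Generic tests of mixing take time polynomial in the number of states \cite{batu}.
Faster tests assume that the sampler under test is self-reducible \cite{selfred} or that its output can be conditioned \cite{blanca}.
A finite MCMC run offers neither, and Theorem~\ref{thm:harmless} is what replaces those assumptions.

Algorithm~\ref{alg:freeze} is most closely related to the reduced runs of Chib \cite{chib} and the reduction from counting to sampling of Jerrum, Valiant and Vazirani \cite{jvv}.
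Those methods estimate the posterior density.
Neal \cite{neal} observed that Chib's estimate is wrong when the chain does not mix between modes.
Our results show that a population version estimates the chain's own output density instead, which is what a diagnostic needs.
Its unbiasedness is the usual unbiasedness of particle filters \cite{delmoral}.
Lee and Santana-Gijzen \cite{lee} analyze sequential Monte Carlo on mixtures under local mixing, and Koehler et al.\ \cite{klv} show that mixtures have few slow eigenvalues, an argument we reuse in Appendix~\ref{app:examples}.

Theorem~\ref{thm:harmless} builds on the locally stationary distributions of Liu et al.\ \cite{lsd}, who show that every reversible chain is nearly stationary at a typical late time and apply this to conditional distributions.
Its proof also uses Stein's complex interpolation argument for Markov semigroups \cite{stein} and a variant of the quantum union bound \cite{odonnell}.

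\section{Limits of any diagnostic}
This section shows why conditions like those of Theorem~\ref{thm:interval}(ii) are needed.
The first two arguments are direct consequences of known lower bounds.
In each case $\pi$ is uniform, and the diagnostic may sample $\mu$, sample and evaluate $\pi$, and simulate $K$ from any state.

\paragraph{Rapid mixing is not enough.}
Goldreich and Ron \cite{gr} show that $\Omega(2^{n/2})$ neighbor queries are needed to distinguish a random cubic graph on $2^n$ vertices, which is an expander with high probability, from two such graphs on a random bisection of the vertices.
The lazy walk from a fixed vertex converges in $O(n)$ steps in the first case, and stays at distance at least $\frac12$ in the second.
So no efficient interval is both always valid and narrow for all rapidly mixing chains.

\paragraph{The dependence on $\kappa$ is nearly optimal.}
The identity kernel on $\kappa$ states has at most $\kappa$ modes at rate $1$.
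Measuring its error means estimating the distance from $\mu$ to uniform, which takes $\Omega(\kappa/\log\kappa)$ samples for a small constant error \cite{valiant}.

\paragraph{Short burn-ins cannot be measured.}
The Gibbs sampler for the uniform distribution on $\{0,1\}^n$ has one mode at rate $1/n$.
Let $\mu$ be uniform either on the whole cube or on a random subset of size $2^{n/2}$.
By the birthday bound, distinguishing the two takes $\Omega(2^{n/4})$ samples.
In the first case the error is zero.
In the second, for $T\le n/10$, the support of $q_T$ has at most $2^{0.97n}$ points and the error tends to one.

\section{Discussion}
Freezing makes the error of unannealed MCMC measurable in polynomial time for a large class of chains, including many that never mix in practice.
Two questions about its assumptions deserve comment.

\emph{If we must assume few modes, why not simply assume convergence?}
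The user does not have to assume few modes.
If that condition fails, the interval may be wide, but it is still valid.
Moreover, the condition does not imply convergence.
A chain with two modes can give them any weights, and the diagnostic measures the resulting error.

\emph{Is the method practical?}
The present bounds do not establish that.
For a mixture of product distributions on $\{0,1\}^n$ with $\Lambda=O(n)$, they require a burn-in of order $n^6/\varepsilon^2$, or $n^4/\varepsilon^2$ if its length is geometric, up to logarithms.
This threshold comes only from Theorem~\ref{thm:harmless}.
A user who takes the frozen chain as the sampler can drop $\Delta$ and use any burn-in.

The exact meta-inference algorithm is for the chain followed by its freezing steps, and the ordinary chain is covered up to the explicit error $\Delta$.
Whether the ordinary chain has an exact and efficient meta-inference algorithm under the same conditions remains open.
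So does the extension to nonreversible kernels.

\appendix
\section{Proofs}\label{app:proofs}
For a bounded random variable $Y\ge0$, let $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$.
This functional is positively homogeneous, and it is subadditive by the log-sum inequality.
Since $\log v\le v-1$, we have $\Ent(Y)\le\mathrm{Var}(Y)/\E Y$.
If $Y\le1$, then $\Ent(Y)\le\E Y\log(1/\E Y)$.

\subsection{Proof of Theorem~\ref{thm:meta}}
Let $Q_k(z,x)$ be the probability that the frozen chain outputs $x$ given $Z_k=z$.
Then $Q_n(z,x)=\one\{s(z)=x\}$ and $Q_k=K_k^\tau Q_{k+1}$.
Also $Q_k(z,x)=0$ unless $s_{1:k}(z)=x_{1:k}$.

\begin{lemma}\label{lem:envelope}
Assume the conditions of the error bound in Theorem~\ref{thm:meta}, allowing exceptional cells of probability $\eta$.
For each $k$ there is a nonrandom function $m\ge0$ on strings, with sum at most $2\kappa$ over the strings having any given prefix of length $k$, such that
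\[
\E\sum_x\big(Q_k(Z_k,x)-m(x)\big)_+\le\eta+\eta_0,\qquad\eta_0:=e^{\Lambda/2}a^{n/2}e^{-\gamma\tau}.
\]
\end{lemma}

\begin{proof}
We define $m$ separately on the strings belonging to each level-$k$ cell.
If $s$ is constant on the cell, as it always is for $k=n$, let $m$ be the indicator of its value.
Such cells contribute nothing.
On exceptional cells and $\pi$-null cells let $m=0$.
These contribute at most $\eta$.

Let $C$ be one of the remaining cells.
The spectral subspace of $K_k$ on $L^2(\pi|_C)$ for $(1-\gamma,1]$ has dimension at most $\kappa$, because each nonzero $f$ in it has $\Dir_{K_k}(f)<\gamma\|f\|^2$.
On each such cell write $Q_k(\cdot,x)=v_x+\rho_x$, where $v_x$ is the projection onto that subspace.
Put $\rho_x=0$ elsewhere.
Positivity of $K_k$ gives $\|\rho_x\|\le e^{-\gamma\tau}\|Q_{k+1}(\cdot,x)\|$.

Expanding each $v_x$ in a common basis shows that, for almost all $z\in C$, the vector $(v_x(z))_x$ lies in a fixed linear space $\mathcal V_C$ of dimension at most $\kappa$.
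Let $v^*$ be a point of $\mathcal V_C$ nearest to $Q_k(z,\cdot)$ in $\ell^1$.
The distance is at most $\sum_x|\rho_x(z)|$.
It is also at most $1$, since $0\in\mathcal V_C$, so $\|v^*\|_{\ell^1}\le2$.
By Auerbach's lemma, $\mathcal V_C$ has a basis of $\ell^1$-unit vectors $e_j$ whose coordinate functionals have norm one.
Hence $|v^*(x)|\le2\sum_j|e_j(x)|$.
Define $m(x)$ to be this bound on the strings belonging to $C$.
Its sum is at most $2\kappa$, and $\sum_x(Q_k(z,x)-m(x))_+\le\sum_x|\rho_x(z)|$.

The density of $Z_k$ with respect to $\pi$ is at most $e^\Lambda$, so its norm is at most $e^{\Lambda/2}$.
Two applications of Cauchy--Schwarz give
\[
\E\sum_x|\rho_x(Z_k)|\le e^{\Lambda/2}e^{-\gamma\tau}a^{n/2}\Big(\sum_x\|Q_{k+1}(\cdot,x)\|^2\Big)^{1/2}\le\eta_0,
\]
because $\sum_xQ_{k+1}(z,x)^2\le1$.
\end{proof}

\paragraph{Exactness.}
Write $\xi^{(k)}=\prod_{j\le k}w_j(x_j)$.
In either mode, population $k$ is an i.i.d.\ sample from a distribution $\nu_k$ determined by the earlier populations and $x_{1:k-1}$, with $\nu_1=\nu$.
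The modes differ only in the factor $w_k(x_k)$ for drawing each symbol.
So for any nonnegative function $G$ of the first $k$ populations and $x_{1:k}$,
\begin{equation}\label{eq:change}
\E_{\rm gen}\,G=\sum_{x_{1:k}}\E_r[\xi^{(k)}G].
\end{equation}
For $k=n$ this says that generate mode has joint distribution $\xi(u,x)\,r(du;x)$.

To identify its marginal, fix $x$ and define, in evaluate mode,
\[
M_0=q(x),\qquad M_k=\frac{\xi^{(k-1)}}R\sum_{i=1}^RQ_k(z_k^i,x),
\]
with $M_k=0$ once the algorithm has stopped.
Then $\E_rM_1=M_0$ and $M_n=\xi$.
Given the first $k$ populations, the expectation of $M_{k+1}$ is
\[
\xi^{(k)}\,\nu_{k+1}Q_{k+1}(x)=\frac{\xi^{(k-1)}}R\sum_{i:\,s_k(z_k^i)=x_k}K_k^\tau Q_{k+1}(z_k^i,x)=M_k.
\]
Thus $(M_k)$ is a martingale and $\E_r\,\xi=q(x)$.

In generate mode, averaging $\nu_{k+1}$ over $x_k\sim w_k$ gives $\frac1R\sum_iK_k^\tau(z_k^i,\cdot)$.
By induction, $\E_{\rm gen}\,\nu_k$ is the distribution of $Z_k$.

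\paragraph{Error.}
Telescope $M_k\log M_k$ in \eqref{eq:J}, and apply homogeneity of $\Ent$ and \eqref{eq:change}.
This gives
\[
J=\sum_{k=1}^n\E_{\rm gen}\sum_x\Ent\Big(\frac1R\sum_iQ_k(z^i,x)\Big),
\]
where $\Ent$ is taken over i.i.d.\ $z^i\sim\nu_k$.
Only strings that extend the generated prefix of length $k-1$ contribute.

Fix $k$ and take $m$ from Lemma~\ref{lem:envelope}.
Split $Q_k=Q'+Q''$, where $Q'=\min\{Q_k,m\}$ and $Q''=(Q_k-m)_+$.
By subadditivity we may bound the two parts separately.
Since $Q'^2\le mQ'$, the variance bound gives
\[
\Ent\Big(\frac1R\sum_iQ'(z^i,x)\Big)\le\frac{m(x)}R.
\]
The contributing strings have at most $a$ prefixes of length $k$, so these terms sum to at most $2a\kappa/R$.

For the second part put $b(x)=\E_{\rm gen}\,\nu_kQ''(x)=\E\,Q''(Z_k,x)$ and $g(v)=v\log(ea^n/v)$.
The function $g$ is increasing, concave and subadditive on $[0,a^n]$.
Using $Q''\le1$ and then concavity of $v\log(1/v)$ twice,
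\[
\E_{\rm gen}\sum_x\Ent\Big(\frac1R\sum_iQ''(z^i,x)\Big)\le\sum_xb(x)\log\frac1{b(x)}\le g\Big(\sum_xb(x)\Big)\le g(\eta)+g(\eta_0).
\]
Condition \eqref{eq:tau} gives $\eta_0\le1/(4a^nR^2)$, so $g(\eta_0)\le2\sqrt{a^n\eta_0}\le1/R$.
Therefore
\[
J\le\frac{n(2a\kappa+1)}R+n\,g(\eta)\le\frac{3na\kappa}R+n\,g(\eta).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:harmless}}
Let $h_0=d\mu/d\pi$.
By reversibility, the density after the burn-in is $h=K^Th_0$, and $0\le h\le e^\Lambda$.

\begin{lemma}\label{lem:union}
If $P_1,\dots,P_m$ are self-adjoint operators with $0\preceq P_j\preceq I$, then
$\|P_m\cdots P_1f-f\|^2\le\sum_j\langle f,(I-P_j)f\rangle$.
\end{lemma}

\begin{proof}
Let $B=I-P_j$.
Since $\|Bv\|^2\le\langle v,Bv\rangle$ for every $v$,
\begin{align*}
\|P_jv-f\|^2&\le\|v-f\|^2-2\langle v-f,Bv\rangle+\langle v,Bv\rangle\\
&=\|v-f\|^2+\langle f,Bf\rangle-\langle v-f,B(v-f)\rangle.
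\end{align*}
Drop the last term and induct on $j$, starting from $v=f$.
\end{proof}

\begin{lemma}\label{lem:slow}
$\|(I-K)h\|_{L^1(\pi)}\le e^2\Lambda^2/(9T)$.
\end{lemma}

\begin{proof}
For a real function $g$ with $|g|\le1$, consider the polynomial
\[
\varphi(w)=\int g\,\big(K+w^2(I-K)\big)^{T+1}h_0\,d\pi.
\]
For real $w\in[-1,1]$ the operator in parentheses is a Markov kernel preserving $\pi$, so $|\varphi(w)|\le1$.
For complex $|w|\le1$ and $\lambda\in[0,1]$ we have $|\lambda+w^2(1-\lambda)|\le1$.
The spectral theorem then gives $|\varphi(w)|\le\|h_0\|\le e^{\Lambda/2}$.

The function $\tanh$ maps the real line into $[-1,1]$ and the strip $|\mathrm{Im}\,\theta|\le3/4$ into the unit disc.
Hadamard's three-lines theorem on each half of the strip yields
\[
|\varphi(\tanh\theta)|\le\exp\big(\tfrac23\Lambda\,|\mathrm{Im}\,\theta|\big).
\]
The coefficient of $\theta^2$ in $\varphi(\tanh\theta)$ is $(T+1)\langle g,(I-K)h\rangle$.
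Cauchy's estimate on the circle $|\theta|=3/\Lambda\le3/4$ bounds it by $e^2\Lambda^2/9$.
Take the supremum over $g$.
\end{proof}

Now let $S=K_{n-1}^\tau\cdots K_1^\tau$, so that $Z_n$ has density $Sh$.
Put $f=\sqrt{1+h}$, which has $\|f\|^2=2$.
By Jensen's inequality,
\[
h-Sh=f^2-S(f^2)\le f^2-(Sf)^2\le2f\,(f-Sf).
\]
Hence $\TV(q_T,q)\le\int(h-Sh)_+\,d\pi\le2\sqrt2\,\|f-Sf\|$.
Lemma~\ref{lem:union} and the inequality $(\sqrt v-\sqrt{v'})^2\le\frac14(v-v')(\log v-\log v')$ give
\begin{equation}\label{eq:tvdir}
\TV(q_T,q)^2\le8An\tau\,\Dir_K(f)\le2An\tau\,\Dir_K\big(h,\log(1+h)\big).
\end{equation}
The function $(I-K)h$ has mean zero, and $\log(1+h)$ takes values in $[0,1.01\Lambda]$.
By Lemma~\ref{lem:slow},
\[
\Dir_K\big(h,\log(1+h)\big)\le\frac{1.01\Lambda}2\cdot\frac{e^2\Lambda^2}{9T}\le\frac{\Lambda^3}{2T}.
\]
This proves the bound for a fixed burn-in.

For a geometric burn-in, the density satisfies $T(I-K)h=h_0-h$, and \eqref{eq:tvdir} still holds.
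The function $\Phi(v)=(1+v)\log(1+v)-v$ is convex with derivative $\log(1+v)$.
Therefore
\[
T\,\Dir_K\big(h,\log(1+h)\big)=\langle h_0-h,\Phi'(h)\rangle\le\int\Phi(h_0)\,d\pi-\Phi(1)=2\,\kl{\tfrac{\mu+\pi}2}{\pi}\le\kl\mu\pi.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:interval}}
Let $q$ and $q'=\pi_s$ be the output distributions of the two frozen chains, and let $J$ and $J'$ be their meta-inference errors.
For each $x$, let $\xi$ and $\xi'$ be the results of independent evaluate-mode runs at $x$.
By the exactness in Theorem~\ref{thm:meta},
\[
\E U_j=\sum_x\E(\xi-\xi')_+,\qquad\E V_j=\sum_x\big(q(x)-q'(x)\big)\Pr(\xi>\xi').
\]
Jensen's inequality for the first sum, and the definition of total variation for the second, give
\[
\E V_j\le\TV(q,q')\le\E U_j.
\]
Both statistics lie in $[-1,1]$.
By Hoeffding's inequality, both averages are within $t$ of their means with probability at least $1-\delta$.
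On that event, Theorem~\ref{thm:harmless} gives (i).

For (ii), Pinsker's inequality for the two distributions $\xi\,r(du;x)$ and $q(x)\,r(du;x)$ gives
\begin{equation}\label{eq:pinsker}
\sum_x\E\big(\xi-q(x)\big)_+=\sum_x\E\big(q(x)-\xi\big)_+\le\sqrt{J/2}.
\end{equation}
Let $G_x=(\xi-q(x))-(\xi'-q'(x))$, which has mean zero.
Both $\mu K^T$ and $\pi$ are at most $e^\Lambda\pi$, so Theorem~\ref{thm:meta} gives
\[
\sigma:=\sum_x\E(G_x)_+=\sum_x\E(-G_x)_+\le\sqrt{J/2}+\sqrt{J'/2}\le\sqrt{6na\kappa/R}.
\]
Since $(\xi-\xi')_+\le(q(x)-q'(x))_++(G_x)_+$, we have $\E U_j\le\TV(q,q')+\sigma$.

If $q(x)>q'(x)$, then $(q(x)-q'(x))\one\{\xi\le\xi'\}\le(-G_x)_+$.
If $q(x)<q'(x)$, then $(q'(x)-q(x))\one\{\xi>\xi'\}\le(G_x)_+$.
The expectations of the left sides sum to $\TV(q,q')-\E V_j$, so $\E V_j\ge\TV(q,q')-\sigma$.
The width is therefore at most $2\sigma+4t+2\Delta$, and $2\sqrt6<5$. \hfill$\square$

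\subsection{Proof of Theorem~\ref{thm:aide}}
Let $q$ be the output distribution of the frozen chain, and let $r_{\rm rev}$ be the reversed chain.
The generative inference model described before the theorem has joint distribution $\xi_{\rm mix}\cdot r\otimes r_{\rm rev}$ and output marginal $q$.
So \eqref{eq:bias} applies to it.

The densities $h=q_T/\pi$ and $h'=q/\pi$ lie in $[e^{-\Lambda},e^\Lambda]$, and so $\xi_{\rm rev}/q(x)\in[e^{-2\Lambda},e^{2\Lambda}]$.
Put $Y=\xi_{\rm mix}/q(x)$ and $B=2\Lambda+\log R$.
Then $\E_rY=1$ and $Y\ge e^{-B}$.
By subadditivity of $\Ent$ and Theorem~\ref{thm:meta},
\[
J_{\rm mix}=\sum_xq(x)\,\E_r[Y\log Y]\le\beta:=\frac{3na\kappa+2\Lambda}R.
\]

For $v\ge e^{-B}$ we have
\[
v-1-\log v\le(1+B)(v\log v-v+1).
\]
For $v\ge1$ this follows by comparing second derivatives.
For $v=e^{-b}$ with $0\le b\le B$, the inequality with $1+b$ in place of $1+B$ rearranges to $1+b+b^2/2\le e^b$.
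Consequently
\[
0\le\E_r[-\log Y]\le\min\big\{B,\ (1+B)\,\E_r[Y\log Y]\big\}.
\]
By Theorem~\ref{thm:harmless},
\begin{equation}\label{eq:cover}
\sum_x\big(\pi(x)-Wq(x)\big)_+\le\zeta_W+W\Delta.
\end{equation}
Substituting $\pi\le Wq+(\pi-Wq)_+$ in the last term of \eqref{eq:bias} now gives
\[
0\le\E\hat D-D(q,\pi)\le(B+2)W\beta+B(\zeta_W+W\Delta).
\]

It remains to compare $q$ with $q_T$.
Data processing gives $D(q,\pi)\le D(q_T,\pi)$.
By convexity of $v\log v$,
\[
\kl{q_T}\pi-\kl q\pi\le\langle h-h',\log h\rangle\le2\Lambda\Delta.
\]
Moreover, $\log(h'/h)$ is at most $W(h'-h)_+$ where $h\ge1/W$, and at most $2\Lambda$ elsewhere.
So
\[
\kl\pi{q_T}-\kl\pi q\le W\Delta+2\Lambda\zeta_W.
\]
Thus $\E\hat D$ and $D(q_T,\pi)$ both lie in an interval with left end $D(q,\pi)$ and length $(B+2)[W(\beta+\Delta)+\zeta_W]$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gold}}
Let $\tilde\pi(du,x)=\pi(x)\,r(du;x)$ and $w=\pi(x)/\xi\in(0,\infty]$.
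In generate mode $\E w\le1$.
On $\{\xi>0\}$, the selected pair $(u,x)$ has density $\E[P/(w+\Sigma)]$ with respect to $\tilde\pi$, where $\Sigma$ is the sum of the other $P-1$ weights.
By Jensen's inequality this density is at least $P/(w+P)$, which is at least $1-2W/P$ when $w\le2W$.
The total variation distance is therefore at most $2W/P+\tilde\pi\{w>2W\}$.

On $\{w>2W\}$ we have $\pi(x)\le2(\pi(x)-W\xi)$.
By \eqref{eq:cover} and \eqref{eq:pinsker},
\[
\tilde\pi\{w>2W\}\le2\sum_x\E_r\big(\pi(x)-W\xi\big)_+\le2\big(\zeta_W+W\Delta+W\sqrt{J/2}\big).
\]
Theorem~\ref{thm:meta} completes the proof. \hfill$\square$

\section{Analysis of the examples}\label{app:examples}
Both examples use the following observation, as in \cite{klv}.
Suppose that on a cell $C$ we have $\pi=\sum_{j\le\kappa}\pi_j$, and that every $f$ supported on $C$ satisfies
\begin{equation}\label{eq:mixture}
\Dir_{K_k}(f)\ge\gamma\sum_j\min_{b\in\mathbb R}\int_C(f-b)^2\,d\pi_j.
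\end{equation}
If $f$ is orthogonal to the $\kappa$ bounded functions $d\pi_j/d\pi$, each minimum is attained at $b=0$ and the right side is $\gamma\|f\|^2$.
So \eqref{eq:mixture} implies the condition of Definition~\ref{def:modes}.

\paragraph{Gibbs sampling.}
For $f$ supported on $C$,
\[
\Dir_{K_k}(f)=\frac1n\sum_{i>k}\min_g\sum_{z\in C}\pi(z)\big(f(z)-g(z_{-i})\big)^2.
\]
Allowing a separate $g$ for each component $\pi_j$ can only decrease this.
Applying \eqref{eq:poincare} to each component gives \eqref{eq:mixture} with $\gamma=1/(cn)$.

\paragraph{Metropolis--Hastings.}
A cell $C$ inside the cube is a box, and the reflected proposal has a symmetric density $p_C(z,z')$ on it.
In stationarity, the density of a jump of $K_k$ from $z$ to $z'$ is
\[
F_k(z,z')=\tfrac12\,p_C(z,z')\int\min\{F(z,w),F(z',w)\}\,dw.
\]
This is symmetric, so $K_k$ is reversible.
It is positive because it is lazy.
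Insert
\[
(f(z)-f(z'))^2\le2(f(z)-f(w))^2+2(f(z')-f(w))^2
\]
into $\Dir_{K_k}(f)=\frac12\iint F_k(z,z')(f(z)-f(z'))^2$.
Bound the minimum by $F(z,w)$ in the first term and by $F(z',w)$ in the second, and integrate out $p_C$.
The result is
\[
\Dir_{K_k}(f)\le\iint F(z,w)(f(z)-f(w))^2\,dz\,dw=2\,\Dir_K(f).
\]

Under the further assumptions of Section~\ref{sec:examples},
\[
F_k(z,z')\ge\frac\omega2\,p_C(z,z')\min\{\pi(z),\pi(z')\}\ge\frac\omega2\sum_jp_C(z,z')\min\{\pi_j(z),\pi_j(z')\}.
\]
The $j$th summand is the jump density of the Metropolis chain $P_j$ for $\pi_j$ on $C$ with proposal $p_C$.
To obtain \eqref{eq:mixture} with $\gamma=\omega\ell^2/(32dL)^2$, it suffices to show that $P_j$ has spectral gap at least $\ell^2/(512d^2L^2)$.

We use the standard conductance argument, with $\pi_j$ normalized on $C$.
Every proposal of $P_j$ is accepted with probability at least $\frac12$.
The proposals from two points within Euclidean distance $\ell/\sqrt d$ are at total variation distance at most $\frac12$.
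So the transitions from such points share mass at least $\frac14$.
For $S\subseteq C$, define
\[
S_1=\{z\in S:P_j(z,C\setminus S)<\tfrac18\},\qquad S_2=\{z\in C\setminus S:P_j(z,S)<\tfrac18\},
\]
and let $S_3$ be the rest of $C$.
Then $\mathrm{dist}(S_1,S_2)\ge\ell/\sqrt d$.
The isoperimetric inequality for a log-concave distribution on a convex body \cite{vempala} states that
\[
\pi_j(S_3)\ge\frac{2\,\mathrm{dist}(S_1,S_2)}{\mathrm{diam}(C)}\min\{\pi_j(S_1),\pi_j(S_2)\},
\]
and here $\mathrm{diam}(C)\le L\sqrt d$.

Let $v=\min\{\pi_j(S),\pi_j(C\setminus S)\}$.
If $S_1$ has at most half the mass of $S$, or $S_2$ at most half the mass of $C\setminus S$, the stationary flow out of $S$ is at least $v/16$.
Otherwise it is at least $\pi_j(S_3)/16\ge v\ell/(16dL)$.
The conductance is therefore at least $\ell/(16dL)$.
By Cheeger's inequality \cite{lawler} the spectral gap is at least half its square, which is the required bound.

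\end{document}
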